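# The trade-off between order and convergence radius for constant coefficient methods with one derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study iterative methods for nonlinear equations that combine one Fréchet derivative and $m$ function values per step with constant real coefficients. The third order family of Kou, Li and Wang is of this kind, with $m=2$. Under an affine invariant Lipschitz condition with constant $K$ on the first derivative, we determine asymptotically the largest convergence ball that a method of order $p$ can guarantee for operators defined on that ball. If $m\to\infty$ and $p/m\to\alpha\in(0,1)$, its radius tends to $R(\alpha)/K$ in Hilbert spaces and to $\min\{R(\alpha),2/3\}/K$ in Banach spaces. Here $R(\alpha)$ is the root of an explicit equation. It decreases from $1$ to $1/2$ and passes Newton's value $2/3$ at $\alpha\approx0.68$.

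**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 65Y20, 31A15

**Key Words:** Newton-like methods, frozen derivative, Banach space, local convergence, optimal radius, lower bounds, logarithmic potential.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subset X$ be convex, and let $F:D\to Y$ be Fréchet differentiable. We consider the iterative computation of a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

A local convergence theorem gives a ball about $x^\star$ from which a method converges, and a rate of convergence. It is widely held that a high order forces a small ball. This paper measures that effect for a whole class of methods.

Kou, Li and Wang [9] proposed the third order family

$$\begin{aligned} y_n&=x_n-\theta F'(x_n)^{-1}F(x_n),\\ x_{n+1}&=x_n-\theta^{-2}F'(x_n)^{-1}\big[(\theta^2+\theta-1)F(x_n)+F(y_n)\big],\end{aligned} \tag{1.2}$$

where $\theta\neq0$. Its semilocal convergence is treated in [3, 5]. Argyros and Khattri [2] proved local convergence from conditions on $F'$ alone, and observed that their radius never exceeds the corresponding radius for Newton's method. In terms of the Lipschitz constant $K$ of $F'(x^\star)^{-1}F'$, Newton's radius is $2/(3K)$ [15, 19].

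We ask how far that result can be improved if the form of (1.2) is kept, while the coefficients and the number of function values are free. One step of such a method is

$$y_1=x_n,\qquad y_{i+1}=x_n-F'(x_n)^{-1}\sum_{j=1}^{i}a_{ij}F(y_j)\quad(1\le i\le m),\qquad x_{n+1}=y_{m+1}, \tag{1.3}$$

with real constants $a_{ij}$. Methods with fewer than $m$ values are included by inserting zero rows. We say that (1.3) has *order* $p$, an integer $p\ge2$, if

$$\|x_1-x^\star\|=O(\|x_0-x^\star\|^p)$$

at every regular zero of every polynomial system, in any number of real unknowns. The choice $a_{ij}=1$ gives the method of Traub and Shamanskii [17, 18], of order $m+1$.

Optimal radii are known for Newton's method [6, 19, 22]. Sufficient radii have been found for many particular high order methods; see for instance [1, 2, 12]. The closest earlier question is that of Traub and Woźniakowski [20], who studied how the radius depends on the order for interpolatory iterations. Those iterations use higher derivatives. We know of no earlier bound relating order, cost and radius for all methods (1.3).

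For $0<\alpha\le1$ let $R=R(\alpha)$ be the root in $(0,1)$ of

$$\frac{R^{1+\alpha}}{(1-R)^{2\alpha}}=\frac{(1+\alpha)^{1+\alpha}}{(1-\alpha)^{1-\alpha}(2\alpha)^{2\alpha}},\qquad 0^0=1. \tag{1.4}$$

Under the Lipschitz condition we prove two matching statements.

- No method (1.3) of order $p$ guarantees a radius larger than $\big[R\big(\tfrac{p-1}{m}\big)+O\big(\tfrac{\log m}{m}\big)\big]/K$. The obstruction is a quadratic system in two complex unknowns.
- If $r<R(\alpha)$, then every order $p$ is reached with radius $r/K$ and at most $(p-1)/\alpha+C(\alpha,r)$ function values. This holds in Hilbert spaces, and in all Banach spaces if $r<2/3$.

We also show that $2/(3K)$ cannot be exceeded in general Banach spaces when $F$ need only be defined on the ball. In particular, as $p\to\infty$, keeping Newton's radius in Hilbert spaces costs about $1.47\,p$ function values, and the radius $3/(4K)$ costs $(2+o(1))p$.

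Several tools are borrowed. Reducing a method to a polynomial by a test problem is standard for Runge–Kutta schemes [7], and potential theory is a standard way to bound such polynomials [4, 21]. Our extremal problem is related to that of Lachance, Saff and Varga [10] on polynomials with a prescribed zero. Lemma 1 is an instance of the weighted energy problem on a circle, solved in general by Pritsker [13], and Lemma 2 uses the usual arguments for weighted polynomials [16]. We prove both because we need the constant in closed form. The construction uses difference quotients as in Jacobian-free methods [8], and a comparison of two Taylor expansions familiar from extension theory [11].

Section 2 contains the results and their proofs. Section 3 gives numerical values and examples.

## 2. Local Convergence

We write $U(x,\rho)$ and $\overline U(x,\rho)$ for open and closed balls. Complex spaces are regarded as real ones. For $r>0$ we use the conditions **(C)**:

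**C₁:** $F:D\to Y$ is Fréchet differentiable, $F(x^\star)=0$, and $F'(x^\star)$ has a bounded inverse;

**C₂:** $\|F'(x^\star)^{-1}(F'(x)-F'(y))\|\le K\|x-y\|$ for all $x,y\in D$, where $K>0$;

**C₃:** $U(x^\star,r/K)\subset D$.

The center-Lipschitz and boundedness conditions of [2] then hold on this ball, with $K_0=K$ and $L=1+r$.

We call $r$ *admissible in Banach spaces* for a method (1.3) if, whenever (C) holds, the method is well defined and converges to $x^\star$ from every $x_0\in U(x^\star,r/K)$. Well defined means that $F$ is evaluated only in $D$ and that every $F'(x_n)$ is invertible. We call $r$ *admissible in Hilbert spaces* if this holds whenever $X$ is a Hilbert space. Let $\rho_B(m,p)$ and $\rho_H(m,p)$ be the corresponding suprema of admissible $r$ over all methods (1.3) of order $p$, with $\sup\emptyset=0$. Clearly $\rho_B\le\rho_H$.

For $0<t<1$ and $0<\alpha\le1$ define $\Lambda(t,\alpha)>0$ and $t_\alpha$ by

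$$\Lambda(t,\alpha)^2=\frac{(1-\alpha)^{1-\alpha}(2\alpha)^{2\alpha}}{(1+\alpha)^{1+\alpha}}\cdot\frac{t^{1+\alpha}}{(1-t)^{2\alpha}},\qquad t_\alpha=\frac{1-\alpha}{1+\alpha}.$$

The function $\Lambda$ increases in $t$ from $0$ to $\infty$, and (1.4) says that $\Lambda(R(\alpha),\alpha)=1$. For $\alpha<1$ we have $\Lambda(t_\alpha,\alpha)=t_\alpha<1$, so $R(\alpha)>t_\alpha$. Moreover

$$\frac{\partial}{\partial\alpha}\log\Lambda^2=\log\frac{4\alpha^2t}{(1-\alpha^2)(1-t)^2}>0\qquad\text{for }t>t_\alpha .$$

Hence, with $R(0):=1$, the function $R$ is continuous and strictly decreasing on $[0,1]$, and $R(1)=1/2$.

We begin with two lemmas that explain the role of $\Lambda$.

**Lemma 1.** *Let $0<\alpha<1$ and $t_\alpha<t<1$. There are a closed proper arc $\Gamma$ of the circle $|z|=t$ and a positive measure $\mu$ of mass $1-\alpha$ on $\Gamma$, both symmetric about the real axis, such that $V(z)=\int\log|z-\zeta|\,d\mu(\zeta)$ is continuous on $\mathbb C$ and*

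$$\alpha\log t+V(z)-\log|z-1|\le\log\Lambda(t,\alpha)\qquad(|z|=t), \tag{2.1}$$

*with equality on $\Gamma$.*

*Proof.* Put $\kappa=(1-t)^2(1-\alpha^2)/\alpha^2$. The hypothesis $t>t_\alpha$ means that $\kappa<4t$. Let

$$\Gamma=\{z:\ |z|=t,\ |z-t|^2\le\kappa t\},\qquad \eta(z)=\Big(1+\frac{\kappa z}{(z-t)^2}\Big)^{1/2}.$$

The radicand lies in $(-\infty,0]$ exactly when $z/t+t/z\in[2-\kappa/t,2)$, that is, when $z\in\Gamma\setminus\{t\}$. So the principal root $\eta$ is holomorphic off $\Gamma$, with $\operatorname{Re}\eta>0$ and $\eta(\infty)=1$. On the circle, $\eta^2=1-\kappa t/|z-t|^2$.

For $z\notin\Gamma$ define

$$V(z)=\log\frac{|1+\alpha\eta|}{1+\alpha}-\alpha\log\frac{|1+\eta|}{2}+(1-\alpha)\log|z-t| .$$

This function is harmonic off $\Gamma$, and $V(z)=(1-\alpha)\log|z|+o(1)$ at infinity. It extends continuously to $\Gamma\setminus\{t\}$, because $\operatorname{Re}\eta$ and $|\eta|$ do. It also extends continuously to $t$, because $|z-t||\eta|\to\sqrt{\kappa t}$ there.

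Set

$$H(\eta)=\log\Big|\frac{1+\alpha\eta}{1-\alpha\eta}\Big|-\alpha\log\Big|\frac{1+\eta}{1-\eta}\Big| .$$

The identities

$$1-\eta^2=-\frac{\kappa z}{(z-t)^2},\qquad 1-\alpha^2\eta^2=(1-\alpha^2)\frac{(z-1)(z-t^2)}{(z-t)^2}$$

give, for $z\notin\Gamma\cup\{0,t^2,1\}$,

$$2V(z)=H(\eta(z))+\log|(z-1)(z-t^2)|-\alpha\log|z|-(1+\alpha)\log t+2\log\Lambda . \tag{2.2}$$

On the circle $|z-t^2|=t|z-1|$, so the left side of (2.1) equals $\log\Lambda+H/2$. On $\Gamma\setminus\{t\}$ the boundary values of $\eta$ are imaginary, so $H=0$. On the rest of the circle $0<\eta<1$, and

$$H=2\operatorname{artanh}(\alpha\eta)-2\alpha\operatorname{artanh}\eta\le0$$

by convexity. Together with continuity at $t$, this proves (2.1) and the equality on $\Gamma$.

It remains to represent $V$ as a potential. Let $z_0\in\Gamma$ be neither $t$ nor an endpoint. For $z$ near $z_0$, the value $\eta(z)$ is close to one of two points $\pm iy$ with $y>0$. At these points

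$$\frac{\partial H}{\partial\operatorname{Re}\eta}=\frac{2\alpha}{1+\alpha^2y^2}-\frac{2\alpha}{1+y^2}>0 .$$

Since $H$ vanishes on the imaginary axis, $H\circ\eta\ge0$ near $z_0$. This function is zero on $\Gamma$ and harmonic off $\Gamma$, so it satisfies the local submean inequality. By (2.2), $V$ is subharmonic near $z_0$. The three remaining points are removable because $V$ is continuous [14, §3.6].

By the Riesz decomposition theorem [14, §3.7], $V$ is the sum of $\int\log|z-\zeta|\,d\mu(\zeta)$, where $\mu=\Delta V/2\pi\ge0$ is supported on $\Gamma$, and a function harmonic on $\mathbb C$. The latter equals $(1-\alpha-\mu(\Gamma))\log|z|+o(1)$ at infinity. The mean value property forces $\mu(\Gamma)=1-\alpha$, and the harmonic function then vanishes by the maximum principle. Finally, $\mu$ is symmetric because $V(\bar z)=V(z)$. □

For $1\le q\le m$ let $\mathcal P(m,q)$ be the set of functions

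$$\Phi(z)=\frac{z^qM(z)}{(z-1)^m},\qquad M\text{ a real monic polynomial of degree }m-q .$$

Equivalently, $\Phi$ is a real polynomial of degree at most $m$ in $\lambda=1/(1-z)$, it equals $1$ at $\lambda=0$, and it vanishes to order at least $q$ at $z=0$. Write $\|\Phi\|_t=\max_{|z|=t}|\Phi(z)|$.

**Lemma 2.**

*(a) If $\Phi\in\mathcal P(m,q)$, $\alpha=q/m$ and $t_\alpha<t<1$, then $\|\Phi\|_t\ge\Lambda(t,\alpha)^m$.*

*(b) If $0<\alpha\le1$ and $0<r<R(\alpha)$, there are $t\in(r,1)$, integers $1\le q\le k$ with $q/k\ge\alpha$, and $\Phi\in\mathcal P(k,q)$ with $\|\Phi\|_t<1$.*

*Proof.* For $\alpha=1$ both parts follow from $\|z/(z-1)\|_t=t/(1-t)=\Lambda(t,1)$. Let $\alpha<1$.

(a) The function $\log|M|-mV$ is subharmonic on the complement of $\Gamma$ in the Riemann sphere, and its value at infinity is $0$. By the maximum principle it is nonnegative at some $z\in\Gamma$. There, equality in (2.1) gives $\log|\Phi(z)|\ge m\log\Lambda$.

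(b) Choose $t$ with $\max\{r,t_\alpha\}<t<R(\alpha)$, so that $\Lambda(t,\alpha)<1$. Since $\mu$ is symmetric, there are real monic polynomials $M_n$ of degree $2n$, with zeros in $\Gamma$, whose normalized zero counting measures tend weak* to $\mu/(1-\alpha)$. Put

$$q_n=\Big\lceil\frac{2n\alpha}{1-\alpha}\Big\rceil,\qquad k_n=q_n+2n,\qquad \Phi_n=\frac{z^{q_n}M_n}{(z-1)^{k_n}} .$$

Then $q_n/k_n\ge\alpha$ and $q_n/k_n\to\alpha$. Let $z_n$ maximize $|\Phi_n|$ on the circle, and pass to a subsequence with $z_n\to z$. For every $\varepsilon>0$,

$$\limsup_n k_n^{-1}\log|M_n(z_n)|\le\int\log\max\{|z-\zeta|,\varepsilon\}\,d\mu(\zeta).$$

The right side tends to $V(z)$ as $\varepsilon\downarrow0$. By (2.1), $\limsup_n k_n^{-1}\log\|\Phi_n\|_t\le\log\Lambda<0$. □

We can now prove the bound that no method of the class overcomes.

**Theorem 3.** *Let the method (1.3) have order $p\ge2$. Then $p\le m+1$, and the following hold with $\alpha=(p-1)/m$.*

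*(i) Suppose that*

$$\Big(1+\frac2m\Big)\Big(m^{4/m}R(\alpha)+\frac1m\Big)<r\le1 . \tag{2.3}$$

*On the Euclidean space $D=\mathbb C^2$, the map*

$$F(z,w)=\big(z,\ (1-z)w-w^2/m\big) \tag{2.4}$$

*satisfies (C) with $x^\star=0$ and $K=1+2/m$. The ball $U(0,r/K)$ contains a nonempty open set of initial points from which the method does not converge to $0$.*

*(ii) No $r>1$ is admissible in Hilbert spaces, and no $r>2/3$ is admissible in Banach spaces.*

*Proof.* For (2.4) we have $F'(0)=I$. If $x-x'=(z,w)$, then

$$(F'(x)-F'(x'))(h_1,h_2)=-(0,\ zh_2+wh_1+2wh_2/m).$$

The Cauchy–Schwarz inequality gives C₂ with $K=1+2/m$. In particular $F'$ is invertible on $U(0,1/K)$.

*Step 1: the rational function of the method.* Let $x_0=(z,w)\in U(0,1/K)$. We claim that $y_i=(c_iz,W_i(z,w))$, where $c_i$ is a real constant, $W_i$ is holomorphic, and

$$W_i(z,w)=\Phi_i\,w+O(w^2)\qquad(w\to0).$$

Here $\Phi_i$ is a real polynomial of degree at most $i-1$ in $\lambda=1/(1-z)$, equal to $1$ at $\lambda=0$.

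The claim is clear for $i=1$. If it holds for $y_j$, then

$$F'(x_0)^{-1}F(y_j)=\Big(c_jz,\ \frac{(1-c_jz)W_j-W_j^2/m+c_jzw}{1-z-2w/m}\Big)=\big(c_jz,\ \Psi_jw+O(w^2)\big),$$

where

$$\Psi_j=\lambda\Phi_j+c_j(\lambda-1)(1-\Phi_j).$$

The polynomial $\Psi_j$ has degree at most $j$ and vanishes at $\lambda=0$. Since $\Phi_{i+1}=1-\sum_{j\le i}a_{ij}\Psi_j$, the claim follows by induction.

Write $W=W_{m+1}$, and regard $\Phi=\Phi_{m+1}$ as a function of $z$. Order $p\ge2$ implies that $c_{m+1}=0$ and that the Taylor series of $W$ has no terms of degree below $p$. Hence $\Phi(z)=O(z^{p-1})$. As $(z-1)^m\Phi(z)$ is a monic polynomial of degree $m$, we obtain $p-1\le m$ and $\Phi\in\mathcal P(m,p-1)$.

*Step 2: the first iterate reaches the line $\operatorname{Re}w=m/2$.* Assume (2.3), and put

$$t=m^{4/m}R(\alpha),\qquad \delta=r/K-t.$$

Then $t_\alpha<t<1$ and $\delta>1/m$. Since $\Lambda(t,\alpha)^2/t$ increases with $t$, we have $\Lambda(t,\alpha)^2\ge t/R(\alpha)=m^{4/m}$. By Lemma 2(a) there is $z$ with $|z|=t$ and $|\Phi(z)|\ge m^2$. Fix this $z$.

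The points $(z,w)$ with $|w|<\delta$ lie in $U(0,r/K)$. The set $E=\{W(z,w):|w|<\delta\}$ is open, connected and contains $0$. If $E$ lay in the half-plane $\operatorname{Re}w<m/2$, then $W/(m-W)$ would map the disc $|w|<\delta$ into the unit disc and fix $0$. The Schwarz lemma would give $|\Phi(z)|\delta\le m$, which is false. So $E$ contains an open disc $\Delta$ centered on the line $\operatorname{Re}w=m/2$.

*Step 3: symmetry.* We have $x_1=(0,W(x_0))$. From then on the iteration is (1.3) applied to $g(w)=w-w^2/m$. The reflection $\tau(w)=m-\bar w$ satisfies

$$g(\tau w)=\overline{g(w)},\qquad g'(\tau w)=-\overline{g'(w)} .$$

Because the $a_{ij}$ are real, the iteration for $g$ commutes with $\tau$.

Let $\Omega$ be the set of $w$ from which this iteration is well defined and converges to $0$. It is open, since $0$ is an attracting fixed point. Orbits starting in $\tau\Omega$ converge to $m$, so $\Omega\cap\tau\Omega=\emptyset$. Put $O=\Delta$ if $\Delta\cap\Omega=\emptyset$, and $O=\Delta\cap\tau\Omega$ otherwise. As $\tau\Delta=\Delta$, the set $O$ is a nonempty open subset of $E$ disjoint from $\Omega$. The set $\{x_0\in U(0,r/K):W(x_0)\in O\}$ proves (i).

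*Step 4: proof of (ii).* The real function $x-x^2/2$ has $K=1$ and a vanishing derivative at $x_0=1$. This excludes $r>1$ in both settings.

Now let $2/3<r\le1$. Give $X=Y=\mathbb R^2$ the norm $|u|+|v|$, and let

$$F(u,v)=\big(u,\ v-(u+v)^2/2\big),\qquad D=U(0,r).$$

Then (C) holds with $K=1$. For $x_0=(t,0)$ with $2/3<t<r$,

$$F'(x_0)^{-1}F(x_0)=(t,s),\qquad s=\frac{t^2}{2(1-t)}>t .$$

Let $a$ be the first nonzero row sum $\sum_ja_{ij}$. It exists, since otherwise $x_1=x_0$ always. The first $y_i$ different from $x_0$ is $x_0-a(t,s)$, and its norm is

$$|1-a|t+|a|s\ge t+|a|(s-t).$$

For $t$ close to $r$ this exceeds $r$, so the method leaves $D$. □

The next theorem shows that the function $R$ cannot be lowered.

**Theorem 4.** *Let $0<\alpha\le1$ and $0<r<R(\alpha)$. There is a constant $C=C(\alpha,r)$ such that, for every $p\ge2$, some method (1.3) of order $p$ with*

$$m\le\frac{p-1}{\alpha}+C$$

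*has the following property. Suppose that (C) holds, and that $X$ is a Hilbert space or $r<2/3$. Then for each $x_0\in U(x^\star,r/K)$ the method is well defined, all its points $y_i$ stay in this ball, $x_n\to x^\star$, and*

$$\|x_{n+1}-x^\star\|\le\Big(\frac{K\|x_n-x^\star\|}{r}\Big)^{p-1}\|x_n-x^\star\|\qquad(n\ge0). \tag{2.5}$$

*Proof.* Methods (1.3) are affine invariant. Replacing $F$ by $x\mapsto KF'(x^\star)^{-1}F(x^\star+x/K)$, we may assume $Y=X$, $x^\star=0$, $F'(0)=I$ and $K=1$. Then

$$\|F(u)-F(y)-F'(y)(u-y)\|\le\tfrac12\|u-y\|^2\qquad(u,y\in U(0,r)). \tag{2.6}$$

Fix $x=x_n$ with $s=\|x\|<r$, and put

$$A=F'(x)=I-T,\qquad G=A^{-1}F,\qquad b=\frac{2}{1-r}.$$

Then $\|T\|\le s$ and $\|A^{-1}\|\le b/2$. Both $G$ and $G'$ are $b$-Lipschitz on $U(0,r)$, with $G(0)=0$ and $G'(0)=A^{-1}$.

A *routine* of cost $k$ takes a point $y$, evaluates $G$ at $k$ points, and returns a point $y'$. Each of these points is $y$ plus a fixed real linear combination of the values of $G$ already obtained. A chain of routines that starts from $y=x$ is a step of the form (1.3). All constants and all routines below depend only on $\alpha$ and $r$.

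*Step 1: a damped Newton step contracts.* We show that there are $\omega\in(0,1]$ and $\gamma\in(0,1)$ with

$$\|y-\omega F'(y)^{-1}F(y)\|\le\gamma\|y\|\qquad(y\in U(0,r)). \tag{2.7}$$

Put $\sigma=\|y\|$, $S=I-F'(y)$, $N=F'(y)^{-1}F(y)$ and $e=y-N$. Then $\|S\|\le\sigma$ and $\|N\|\le b\sigma$. By (2.6), $\|e\|\le\sigma^2/(2(1-\sigma))$. If $r<2/3$, we take $\omega=1$ and $\gamma=r/(2(1-r))$.

Otherwise $X$ is a Hilbert space. Let $u\in\overline U(y/2,\sigma/2)\subset U(0,r)$. The linearizations of $F$ at $0$ and at $y$ take the values $u$ and $F'(y)(u-e)$ at $u$. By (2.6) and the parallelogram law,

$$\|e+S(u-e)\|=\|u-F'(y)(u-e)\|\le\tfrac12\big(\|u\|^2+\|u-y\|^2\big)\le\tfrac12\sigma^2 .$$

Choosing $u$ nearest to $e$ gives

$$\|e\|\le\sigma\max\{\|e-y/2\|,\ \sigma/2\}.$$

Since $\sigma<1$, either $\|e\|\le\|e-y/2\|$ or $\|e\|\le\sigma/2$. In both cases $\langle e,y\rangle\le\sigma^2/2$, so $\langle N,y\rangle\ge\sigma^2/2$. Hence $\|y-\omega N\|^2\le(1-\omega+\omega^2b^2)\sigma^2$. This gives (2.7) with $\omega=1/(2b^2)$ and $\gamma^2=1-1/(4b^2)$.

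*Step 2: imitating that step without a new derivative.* We construct a routine $\mathcal N$ and $\gamma_1\in(0,1)$ such that, if $\|y\|\le\gamma s$, then $\mathcal N$ evaluates $G$ only in $\overline U(0,s)$ and

$$\|y'\|\le\gamma_1\|y\| . \tag{2.8}$$

Let $J=G'(y)$, so that $J^{-1}G(y)=F'(y)^{-1}F(y)$. Pass to a complexification of $X$ in which real operators keep their norms. We have

$$\zeta I-J=A^{-1}\big[(\zeta-1)I-\zeta T+S\big].$$

So the spectrum of $J$ lies in the compact set $\Sigma=\{\zeta:|\zeta-1|\le r(|\zeta|+1)\}$, and

$$\|(\zeta I-J)^{-1}\|\le\frac{2}{|\zeta-1|-r(|\zeta|+1)}\qquad(\zeta\notin\Sigma).$$

The set $\Sigma$ misses $(-\infty,0]$. It therefore lies in the interior of

$$\Sigma'=\{\zeta:\ \beta\le|\zeta|\le1/\beta,\ |\arg\zeta|\le\pi-\beta\}$$

for some small $\beta>0$. The complement of $\Sigma'$ is connected. By Runge's theorem, $1/\zeta$ is a uniform limit of polynomials on $\Sigma'$, and by symmetry they may be taken real. The Cauchy integral over $\partial\Sigma'$ and the resolvent bound now give, for each $\varepsilon>0$, one real polynomial $Q(\zeta)=\sum_{j=0}^dQ_j\zeta^j$ with

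$$\|Q(J)-J^{-1}\|\le\varepsilon\quad\text{for all such }J.$$

Fix $\varepsilon=(1-\gamma)/(3b)$ and the corresponding $Q$. For $h>0$ with $hb^d\le1-\gamma$, define $\mathcal N$ by

$$v_0=G(y),\qquad v_{j+1}=\frac{G(y+hv_j)-G(y)}{h}\quad(0\le j<d),\qquad y'=y-\omega\sum_{j=0}^dQ_jv_j .$$

Its cost is $d+1$. By induction, $\|v_j\|\le b^{j+1}\|y\|$, and each evaluation point has norm at most $(2-\gamma)\gamma s\le s$. Also $\|v_{j+1}-Jv_j\|\le bh\|v_j\|^2/2$. It follows that

$$\Big\|\sum_jQ_jv_j-Q(J)G(y)\Big\|\le C_1h\|y\|,$$

with $C_1$ independent of $h$. By (2.7), $\|y'\|\le(\gamma+\varepsilon b+C_1h)\|y\|$. A small fixed $h$ gives (2.8).

*Step 3: the simplified Newton step.* The routine $\mathcal S$ given by $y'=y-G(y)$ has cost $1$. Since $y'=A^{-1}(y-F(y)-Ty)$, we have

$$\|y'\|\le\frac b2\Big(\frac{\|y\|}{2}+s\Big)\|y\|\le b\,\frac sr\,\|y\|\qquad\text{if }\|y\|\le s. \tag{2.9}$$

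*Step 4: raising the order at the optimal rate.* Take $t,k,q,\Phi$ from Lemma 2(b). Replacing $\Phi$ by a power does not change $q/k$, so we may assume $\|\Phi\|_t\le\frac12(1-r/t)$. Cauchy's estimates for the Taylor coefficients of $\Phi$ give

$$\|\Phi(T)\|\le\|\Phi\|_t\sum_{j\ge q}(s/t)^j\le\tfrac12(s/r)^q . \tag{2.10}$$

Write $\Phi(z)=1+\sum_{j=1}^kP_j(1-z)^{-j}$, so that $\Phi(T)=I+\sum_jP_jA^{-j}$. Define a routine $\mathcal B$ of cost $k$ by

$$v_1=G(y),\qquad v_{j+1}=G(y+v_j)-G(y)\quad(1\le j<k),\qquad y'=y+\sum_{j=1}^kP_jv_j .$$

Suppose that $(1+b^k)\|y\|\le s$. By induction, $\|v_j\|\le b^j\|y\|$ and all evaluation points lie in $\overline U(0,s)$. From $\|G(u)-A^{-1}u\|\le b\|u\|^2$ we obtain, again by induction, $v_j=A^{-j}y+O(\|y\|^2)$, with constants depending only on $b$ and $k$. Thus

$$\|y'-\Phi(T)y\|\le C_2\|y\|^2 .$$

Fix $\delta>0$ with $(1+b^k)\delta\le1$ and $C_2\delta\le1/2$. By (2.10),

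$$\|y\|\le\delta(s/r)^qs\quad\Longrightarrow\quad\|y'\|\le(s/r)^q\|y\| . \tag{2.11}$$

*Step 5: the method.* Choose $\ell$ with $\gamma_1^\ell\le\delta b^{-q}$. One step of the method has four parts.

1. Put $y=x-\omega G(x)$. By (2.7), $\|y\|\le\gamma s$.
2. Apply $\mathcal N$ $\ell$ times. By (2.8), the result has norm at most $\delta b^{-q}s$.
3. Apply $\mathcal S$ $q$ times. By (2.9), all these points lie in $\overline U(0,s)$, and the last has norm at most $\delta(s/r)^qs$.
4. Apply $\mathcal B$ $\lfloor(p-1)/q\rfloor$ times. By (2.11), the result $x_{n+1}$ has norm at most $(s/r)^{p-1}s$.

This proves (2.5). It follows that $\|x_{n+1}\|\le(\|x_0\|/r)\|x_n\|$, so $x_n\to0$. The cost is at most

$$1+\ell(d+1)+q+\frac{k(p-1)}{q}\le\frac{p-1}{\alpha}+C .$$

Finally, a polynomial system on a Euclidean space satisfies (C) near a regular zero for some $K$. So (2.5) shows that the method has order $p$. □

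**Corollary 5.**

*(a) If $m\to\infty$, $p\ge2$ and $p/m\to\alpha\in[0,1)$, then*

$$\rho_H(m,p)\to R(\alpha),\qquad \rho_B(m,p)\to\min\{R(\alpha),2/3\}.$$

*(b) Fix $r\in(0,1)$ in the Hilbert setting, or $r\in(0,2/3)$ in the Banach setting. Let $m(p,r)$ be the least $m$ for which $r$ is admissible for some method (1.3) of order $p$. Then*

$$\lim_{p\to\infty}\frac{m(p,r)}{p}=\begin{cases}1,& r\le1/2,\\[2pt] 1/R^{-1}(r),& r>1/2.\end{cases}$$

*Proof.* By Theorem 3, every admissible $r$ satisfies

$$r\le R\Big(\frac{p-1}{m}\Big)+O\Big(\frac{\log m}{m}\Big), \tag{2.12}$$

and also $r\le2/3$ in the Banach setting. This gives the upper limits in (a).

Conversely, let $r<R(\alpha)$, with $r<2/3$ in the Banach setting. Choose $\alpha'\in(\alpha,1)$ with $r<R(\alpha')$. For large $m$ we have $(p-1)/\alpha'+C(\alpha',r)\le m$, so $r$ is admissible by Theorem 4. This proves (a).

In (b), Theorem 4 gives $\limsup m(p,r)/p\le1/\alpha$ for every $\alpha\in(0,1]$ with $R(\alpha)>r$. On the other hand $m(p,r)\ge p-1$. By (2.12), every limit point $\alpha$ of $(p-1)/m(p,r)$ satisfies $R(\alpha)\ge r$. These facts give the limit. □

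**Remark 6.**

1. Corollary 5 makes the comparison with Newton's method in [2, Remark 2(6)] precise when $K_0=K$. Let $\alpha_N=R^{-1}(2/3)\approx0.682$. If $p/m\to\alpha>\alpha_N$, every method (1.3) eventually has a smaller radius than Newton's. If $\alpha<\alpha_N$, Newton's radius is approached in Banach spaces and exceeded in Hilbert spaces. For fixed $p$, for instance $p=3$, every $r<1$ is admissible in Hilbert spaces for some method.

2. Theorem 3(i) covers more schemes than (1.3), with $m$ counting the linear solves with $F'(x_n)$. Each right-hand side may be a fixed real combination of terms $F(y)$, $F'(y)u$ and $F''(y)(u,u')$. Here $y-x_n$, $u$ and $u'$ are fixed real combinations of earlier solutions, and $x_{n+1}-x_n$ is one of all the solutions.

   To see this, write $y=(cz,\Phi w)$, $u=(az,\Psi w)$ and $u'=(a'z,\widetilde\Psi w)$ up to $O(w^2)$ in Step 1 of that proof. After a solve, the two new kinds of term contribute
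   $$\lambda\Psi+(\lambda-1)\big(a(1-\Phi)-c\Psi\big)\quad\text{and}\quad(1-\lambda)(a\widetilde\Psi+a'\Psi).$$
   Each raises the degree by at most one and vanishes at $\lambda=0$. The iteration for $g$ still commutes with $\tau$, so Steps 2 and 3 are unchanged.

3. The bound $2/3$ in Theorem 3(ii) uses the fact that $D$ may be just the ball, as is allowed in [2]. Theorem 3(i) does not, since the map (2.4) is defined everywhere.

4. The results are sharp as $m\to\infty$. They do not give $\rho_H(m,p)$ for small $m$, and they do not cover coefficients that depend on the iterates. Theorem 4 assumes exact arithmetic, and we have not tried to make $C(\alpha,r)$ small.

## 3. Numerical Examples

**Example 7.** Table 1 lists roots of (1.4). The values $R(1/2)=3/4$ and $R(1)=1/2$ are exact, and the other decimals are rounded. By Corollary 5(b), the last row is the asymptotic number of function values per unit of order needed for the radius $R(\alpha)/K$ in Hilbert spaces.

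| $\alpha$ | 0.1 | 0.25 | 0.5 | 0.682 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| $R(\alpha)$ | 0.946 | 0.869 | 3/4 | 2/3 | 0.635 | 0.562 | 1/2 |
| $1/\alpha$ | 10 | 4 | 2 | 1.47 | 1.33 | 1.11 | 1 |

TABLE 1. The optimal trade-off between cost and radius.

**Example 8.** For a quadratic $F$, every member of (1.2) reduces to Chebyshev's method

$$x_{n+1}=x_n-d_n-\tfrac12F'(x_n)^{-1}F''(d_n,d_n),\qquad d_n=F'(x_n)^{-1}F(x_n).$$

Take $F(x)=x-x^2/2$ on $\mathbb R$ and $x_0=1-1/\sqrt5$. Then $F'(x_0)=1/\sqrt5$ and $d_0=2/\sqrt5$, so $x_1=x_0$. Thus no choice of $\theta$ guarantees a radius above $(1-1/\sqrt5)/K\approx0.553/K$. By contrast, Theorem 4 with $\alpha=0.9$ gives methods of every order $p$ with radius $0.56/K$ in all Banach spaces, using at most $10p/9+C$ function values.

**Example 9.** Let $\Phi(z)=z(z-t)/(z-1)^2\in\mathcal P(2,1)$. On the circle $|z|=t$,

$$|z-1|^2=(1-t)^2+\frac{|z-t|^2}{t}\ge\frac{2(1-t)|z-t|}{\sqrt t},\qquad\text{so}\qquad\|\Phi\|_t\le\frac{t^{3/2}}{2(1-t)} .$$

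For $t=0.7$ this is less than $0.98$, and $\Phi=(1-\lambda)(1-0.3\lambda)$. In the notation of the proof of Theorem 4, the pair of steps

$$y\mapsto y-F'(x_n)^{-1}F(y),\qquad y\mapsto y-0.3\,F'(x_n)^{-1}F(y)$$

sends $y$ to $\Phi(T)y+O(\|y\|^2)$, through points of norm $O(\|y\|)$. A fixed number of such pairs can therefore serve as the routine $\mathcal B$.

So, after an initial part whose length does not depend on $p$, alternating full and damped steps gives order $p$ with $2p+O(1)$ function values. In Hilbert spaces this works for any $r<0.7$, which exceeds Newton's value $2/3$. By Corollary 5(a), the limiting optimal value at this cost is $3/4$.
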